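\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\bf A partition theorem for the optimal nested group testing procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Dorfman and Sterrett procedures, a best division of a finite population is one of two explicit partitions into groups of nearly equal size. We show that the optimal nested procedure of Sobel and Groll, which is ordinarily computed by dynamic programming or by Huffman's algorithm, has a partition theorem of its own. Assume the binomial model with error-free tests and a known prevalence $p<(3-\sqrt5)/2$. For every population size, an optimal sequence of group sizes is again one of two explicit partitions. Both come from an apportionment rule with one real parameter, and they concentrate the remainder in the last groups. The same rule determines all optimal tests inside a positive group, and it gives Huffman codes for the corresponding truncated geometric distributions. As consequences, the number of arithmetic operations needed to choose a test is bounded independently of the population size, and the optimal group sizes are monotone in $p$.
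\end{abstract}

\noindent{\it Keywords:} Apportionment; coding theory; dynamic programming; optimal design.

\section{Introduction}

In binomial group testing, each of $N$ individuals is positive with probability $p$, independently of the others. A test on a group reveals, without error, whether the group contains a positive individual. The aim is to classify everyone with as few tests as possible on average. Individual testing is optimal when $p\ge p_U=(3-\sqrt5)/2$ \citep{U1960}, so we assume throughout that $0<p<p_U$. We write $q=1-p$.

A procedure is \emph{nested} if, as long as it holds a group known to contain a positive individual (a \emph{defective set}), it tests only proper subsets of that group. The other unclassified individuals form the \emph{binomial set}. This article asks whether a structural property of the simplest nested procedures has a counterpart for the best one.

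\medskip
\noindent{\it The Dorfman and Sterrett procedures}\\
These procedures divide the population into groups and treat each group separately. Let $a$ be the best group size for an infinite population. For a finite population it is enough to compare two partitions, one into $\lfloor N/a\rfloor$ groups and one into $\lceil N/a\rceil$ groups, each with sizes as equal as possible. For Dorfman-type procedures this was conjectured by \citet{LS1972} and proved by \citet{G1985}. \citet[Result~5]{MA2019} proved it for the Sterrett procedure.

\medskip
\noindent{\it The optimal nested procedure: Procedure $R_1$}\\
\citet{MA2019} compare these explicit designs with the optimal nested Procedure $R_1$ of \citet{SG1959}, which they compute by dynamic programming. The original recursion takes $O(N^3)$ operations. \citet{S1960} reduced this to $O(N^2)$, and \citet{H1976} obtained a linear-time construction from Huffman trees. The search inside a defective set was also studied by \citet{KS1971} and \citet{Ha1984}.

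Explicit descriptions are known in special cases. For an infinite population the optimal procedure is a Golomb code with a constant group size $m$ \citep{H1974,GV1975,W1985,ZP2016}, and this also gives the next test whenever the size of the binomial set is a multiple of $m$. For $1-1/\sqrt2\le p\le p_U$, \citet{YH1990} proved that testing in pairs is an optimal nested procedure for every $N$; see \citet{MS2025} for an extension to unequal probabilities. The general finite problem reappeared in data compression. \citet{L2019} observed that the optimal group sizes can change irregularly when one item is added, left open whether a simple rule produces them, and proposed a nearly optimal substitute.

\medskip
\noindent{\it A partition theorem for Procedure $R_1$}\\
We give such a rule for every population size and every $p<p_U$. As for the Sterrett procedure, two candidate partitions suffice. The remainder, however, is not spread evenly. It is allocated in the way seats are allocated by a priority list \citep{BY1982}, and the scores on the list are halved from each group to the next. The two candidates depend on $p$ only through one real number $\nu$, a refinement of $m$. The rule is exact and involves no asymptotic approximation.

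Section~\ref{s:inf} recalls the recursion for $R_1$ and defines $\nu$. Section~\ref{s:fin} contains the partition theorem and describes the passage to an infinite population. Section~\ref{s:code} treats coding and computation, and Section~\ref{s:rob} treats the dependence on $p$. Proofs are in Appendices A to F.

\section{Procedure $R_1$ and the infinite population}\label{s:inf}

\subsection{Expected number of tests}

Let $w_i=pq^{i-1}$, and let $H_1(n)$ be the least expected number of tests of a nested procedure on a binomial set of size $n$. The recursion of \citet{S1960}, reproduced in Web Appendix I of \citet{MA2019}, is $H_1(0)=0$, $F(1)=0$ and
\begin{align}
H_1(n)&=1+\min_{1\le x\le n}\Big\{q^xH_1(n-x)+F(x)+\sum_{i=1}^x w_iH_1(n-i)\Big\},\label{eq:H}\\
F(n)&=1-q^n+\min_{1\le x<n}\big\{F(x)+q^xF(n-x)\big\}.\label{eq:F}
\end{align}
Our $F$ is $pF_1^*$ in their notation. If there is a defective set of size $n\ge2$, Procedure $R_1$ tests $x_G(n)$ of its members, where $x_G(n)$ is a minimizer in \eqref{eq:F}. If there is only a binomial set of size $n$, it tests $x_H(n)$ individuals, where $x_H(n)$ is a minimizer in \eqref{eq:H}. To describe $R_1$ is to describe these minimizers.

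Put $C(n)=H_1(n)-\sum_{i=1}^nw_iH_1(n-i)$. Substitution in \eqref{eq:H} gives
\begin{equation}\label{eq:C}
C(n)=1+\min_{1\le x\le n}\{F(x)+q^xC(n-x)\},\qquad C(0)=0,
\end{equation}
with the same minimizers. The definition also gives $H_1(n)-C(n)=H_1(n-1)-qC(n-1)$, whence
\begin{equation}\label{eq:HC}
H_1(N)=C(N)+p\sum_{n=0}^{N-1}C(n).
\end{equation}
By \eqref{eq:C}, $C(n)$ is the minimum of the \emph{cost}
\begin{equation}\label{eq:cost}
\sum_{i=1}^r q^{\,n_1+\dots+n_{i-1}}\,\{1+F(n_i)\}
\end{equation}
over all ordered partitions $(n_1,\dots,n_r)$ of $n$, with any number $r$ of positive parts. An \emph{optimal partition} lists the groups that $R_1$ tests for as long as the outcomes are negative. The possible values of $x_H(n)$ are the first parts of the optimal partitions.

\subsection{The optimal group size and a refinement}

For an infinite population, an optimal group size is
\[
m=\min\{k\ge1:\ q^k+q^{k+1}\le1\}.
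\]
Since $p<p_U$, we have $m\ge2$. The expected number of tests per person is $p\Lambda$, where $\Lambda=\{1+F(m)\}/(1-q^m)$.

A finite population requires finer information about $p$. Set $X_0=q$. For $k\ge1$, let $e_k$ be the least integer such that $X_{k-1}q^{-e_k}\ge1+q$, and define
\begin{equation}\label{eq:nu}
X_k=X_{k-1}q^{-e_k}-1,\qquad \nu=\sum_{k=1}^\infty \frac{e_k}{2^k}.
\end{equation}
Then $q\le X_k<1/q$, $e_1=m+1$, and every $e_k$ is $m-1$, $m$ or $m+1$. For example, if $p=0.1$, then $m=7$, the digits $e_k$ begin $8,6,6,7,6,7,6,7$, and $\nu\approx7.084$.

\begin{result}\label{r:nu}
We have $m<\nu\le m+1$, and $\nu=m+1$ if and only if $q^m+q^{m+1}=1$. The number $\nu$ is a strictly decreasing function of $p\in(0,p_U)$. For every $k\ge1$,
\begin{equation}\label{eq:ceil}
\big\lceil(2^k-1)\nu\big\rceil=\sum_{i=1}^k e_i2^{k-i}.
\end{equation}
\end{result}

\noindent The proof is in Appendix A.

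\section{Optimality under a finite population}\label{s:fin}

For positive integers $x$, define
\[
\varphi(x)=\frac{x-\nu}{2^{\lceil\log_2x\rceil}}.
\]
This is negative exactly when $x\le m$. A choice of the $k$ smallest terms of a family means any $k$ terms none of which exceeds a term left out, so ties may be broken arbitrarily. The proofs show that the choices used below exist.

\subsection{The defective set}

\begin{result}\label{r:G}
Let $0<p<p_U$ and $n\ge2$. Choose the $n-1$ smallest of $\varphi(2),\varphi(3),\dots$, and count the chosen arguments $x$ that satisfy $x>\frac34\,2^{\lceil\log_2x\rceil}$. This count is a minimizer $x_G(n)$, and every minimizer is obtained in this way.
\end{result}

\noindent The proof is in Appendix B. For $p=0.05$ and $n=13$, we have $m=14$ and the chosen arguments are $2,\dots,13$. Those counted are $2,4,7,8,13$, so $x_G(13)=5$, as in the example of \citet{MA2019}.

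\subsection{The binomial set}

Give the pair $(i,x)$ the \emph{score} $2^{-i}\varphi(x)$. The following is our main result.

\begin{result}\label{r:main}
Let $0<p<p_U$ and $n=sm+\theta\ge1$, where $0\le\theta<m$. Form the following ordered partitions of $n$, the first if $s\ge1$ and the second if $\theta\ge1$.
\begin{itemize}
\item[(i)] Start with $s$ groups of size $m$. Among the pairs with $1\le i\le s$ and $x>m$, choose the $\theta$ with the smallest scores. For each chosen pair $(i,x)$, add one individual to group $i$.
\item[(ii)] Start with $s+1$ groups of size $m$. Among the pairs with $1\le i\le s+1$ and $1\le x\le m$, choose the $m-\theta$ with the largest scores. For each chosen pair $(i,x)$, remove one individual from group $i$.
\end{itemize}
However ties are broken, the candidate with the smaller cost \eqref{eq:cost} is an optimal partition. If $\nu<m+1$, every optimal partition is obtained in this way.
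\end{result}

\noindent The proof is in Appendix C.

As an example, take $p=0.1$ and $n=37$, and put $\eta=\nu-7\approx0.084$. Candidate (ii) removes five individuals from six groups of seven. After multiplication by $-2^9$, the five largest scores become $\eta,2\eta,4\eta,8\eta$ (for $x=7$ and $i=6,5,4,3$) and $1+\eta$ (for $x=6$ and $i=6$). This gives $(7,7,6,6,6,5)$. Table~\ref{t:1} shows both candidates for all nonzero remainders. The abrupt change between its first two rows is the one noticed by \citet{L2019}. It is the switch from (i) to (ii).

\begin{table}[ht]
\centering
\caption{The two candidates for $p=0.1$. The excess is $q^{-n}\{\text{cost}-\Lambda(1-q^n)\}$, and the smaller excess is in bold. For larger $n$ with the same remainder, groups of size 7 are added in front and the excesses are unchanged.}\label{t:1}
\medskip
\begin{tabular}{clclc}
\toprule
$n$ & Candidate (i) & Excess & Candidate (ii) & Excess\\
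\midrule
36 & $(7,7,7,7,8)$ & {\bf 0.041} & $(7,6,6,6,6,5)$ & 0.108\\
37 & $(7,7,7,7,9)$ & 0.088 & $(7,7,6,6,6,5)$ & {\bf 0.073}\\
38 & $(7,7,7,7,10)$ & 0.170 & $(7,7,6,6,6,6)$ & {\bf 0.041}\\
39 & $(7,7,7,8,10)$ & 0.286 & $(7,7,7,6,6,6)$ & {\bf 0.020}\\
40 & $(7,7,7,9,10)$ & 0.422 & $(7,7,7,7,6,6)$ & {\bf 0.009}\\
41 & $(7,7,7,9,11)$ & 0.577 & $(7,7,7,7,7,6)$ & {\bf 0.003}\\
\bottomrule
\end{tabular}
\end{table}

When $m=2$ and $n\ge3$ is odd, the candidates are $(2,\dots,2,3)$ and $(2,\dots,2,1)$. The cost of the first minus that of the second is $q^{n-2}(1-2q^2)$. This recovers the threshold $p=1-1/\sqrt2$ of \citet{YH1990}.

\subsection{Comparison with the infinite population}

When $\nu<m+1$, which excludes one value of $p$ for each $m$, put
\[
\Delta=\min\{\nu-m,\ m+1-\nu\},\qquad K=\lceil\log_2(4m/\Delta)\rceil .
\]
Also put $\varepsilon(n)=C(n)-\Lambda(1-q^n)$.

\begin{result}\label{r:turn}
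Let $0<p<p_U$ and $\nu<m+1$.
\begin{itemize}
\item[(a)] Every optimal partition satisfies $m\le n_1\le\dots\le n_r$ or $m\ge n_1\ge\dots\ge n_r$, and $n_i=m$ for all $i\le r-K$. In particular, $x_H(n)=m$ for all $n\ge(K+1)m$.
\item[(b)] If $1\le s\le\log_2m-3$ and $n=sm+\lfloor m/2\rfloor$, then no group in an optimal partition of $n$ has size $m$.
\item[(c)] Let $\beta=p\sum_{n\ge1}\varepsilon(n)$. There is a function $\pi$ of period $m$ such that
\[
H_1(N)=p\Lambda N+\beta+q^N\pi(N)\qquad\text{for all }N\ge Km .
\]
\end{itemize}
Moreover, for every $p<p_U$, including those with $\nu=m+1$, the size $m$ is a minimizer in \eqref{eq:H} whenever $n\ge m^2$.
\end{result}

\noindent The proof is in Appendix D. Part (b) shows that the term $\log_2m$ in $K$ is needed. For $p=0.1$ one finds $p\Lambda\approx0.47251$ and $\beta\approx0.124$, in agreement with the value $H_1(100)=47.375$ in Table 2 of \citet{MA2019}.

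\section{Connection with coding theory and computation}\label{s:code}

A \emph{dyadic interval of level} $j$ is an interval $J=[a2^{-j},(a+1)2^{-j})$ with $a,j\in\mathbb Z$. Its \emph{parent} is the dyadic interval of level $j-1$ that contains it. We define its \emph{index} by
\[
\tau(J)=(a+\nu)2^{-j}=(\text{left endpoint of }J)+\nu\,|J|.
\]
A complete binary prefix code is a tiling of $[0,1)$ by dyadic intervals, and the codeword lengths are the levels of the tiles. The link with $R_1$ is classical \citep{H1976}: $F(n)$ is the Huffman cost of the weights $(w_1,\dots,w_n)$, and $C(n)$ is the Huffman cost of $(w_1,\dots,w_n,q^n)$.

In this language, the proof of Result~\ref{r:G} shows the following. \emph{Start from $[0,1)$ and repeatedly halve a tile of largest index. After $n-1$ steps, the tiles form an optimal code for $(w_1,\dots,w_n)$.} The same process, started from $[0,\frac12),[\frac12,\frac34),\dots,[1-2^{1-r},1-2^{-r})$ with $r=s$ or $s+1$ and stopped at $n$ tiles, produces the candidates of Result~\ref{r:main}. The interval $[1-2^{-r},1)$ is then the codeword of the weight $q^n$. The halvings need not be carried out one at a time.

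\begin{result}\label{r:alg}
Let $0<p<p_U$ and $\nu<m+1$. Count an arithmetic operation, comparison, integer part, power or logarithm as one step. For every $n$, the value $C(n)$ and an optimal partition can be computed in $O(K^2)$ steps, where leading groups of size $m$ are reported by their number. The same bound holds for $x_G(n)$ when $n<2m$, which covers every defective set that $R_1$ meets.
\end{result}

\noindent The proof is in Appendix E. Here $K=O(\log(1/p)+\log(1/\Delta))$ does not depend on $n$. The code of \citet{L2019} takes a constant number of operations but is not always optimal. Ours is always optimal, but we do not obtain a bound that is uniform in $p$.

\section{Robustness}\label{s:rob}

\citet{MA2019} study numerically the use of $R_1$ with an upper bound $U$ in place of the unknown $p$. The next result determines the direction in which such a substitution moves the design.

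\begin{result}\label{r:mono}
Let $0<p'<p<p_U$ and fix $n$. Every minimizer $x_H(n)$ at $p'$ is at least as large as every minimizer at $p$, and the same holds for $x_G(n)$. No optimal partition at $p'$ has more groups than an optimal partition at $p$.
\end{result}

\noindent The proof is in Appendix F. Suppose we know only that $0<L<p<U<p_U$. In every state of the procedure, the optimal group size lies between the sizes designed for $U$ and for $L$. Where these two agree, their common value is the unique optimal size for all such $p$.

\section{Summary}

For every $p<p_U$, the optimal nested procedure is determined by one priority list and one comparison between two partitions. It shares the two-candidate property with the Dorfman and Sterrett procedures, but it treats the remainder differently. In those procedures every group is tested, so all groups carry the same weight. In Procedure $R_1$ the plan is redrawn after each positive individual is found, and a group of size near $m$ is negative about half the time. Later groups are therefore less likely to be reached, and they absorb most of the remainder. All of our results concern the nested class with error-free tests, and we make no claim of optimality among all procedures.

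\section*{Appendix}
\appendix

\section{Proof of Result \ref{r:nu}}

The following lemma turns the iteration \eqref{eq:nu} into an affine one. Its proof is the standard construction of a conjugacy between an expanding circle map and the doubling map \citep{Sh1969}.

\begin{lemma}\label{l:conj}
There is an increasing bijection $Y:[q,1/q]\to[0,1]$ such that, for all $X,X'\in[q,1/q]$ and all integers $e$,
\begin{equation}\label{eq:conj}
X'=Xq^{-e}-1\quad\Longleftrightarrow\quad Y(X')=2Y(X)+e-\nu .
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho=1/q$ and $\gamma=\log_\rho(1+q)$. The function $g(z)=\log_\rho(\rho^z-1)$ maps $[\gamma,\gamma+1]$ onto $[-1,1]$, and its derivative there is $\rho^z/(\rho^z-1)\ge1+q$. Extend it to an increasing homeomorphism of $\mathbb R$ by $g(z+1)=g(z)+2$. Since $g(z)-2z$ is bounded, the functions $2^{-k}g^k$ converge uniformly, where $g^k$ is the $k$th iterate. The limit $h$ is continuous and nondecreasing, $h(z)-z$ is bounded, and
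\[
h(z+1)=h(z)+1,\qquad h(g(z))=2h(z).
\]
For $z<z'$ we have $2^k\{h(z')-h(z)\}=h(g^k(z'))-h(g^k(z))\ge(1+q)^k(z'-z)-O(1)$. Hence $h$ is strictly increasing.

Put $Y(X)=\{h(\log_\rho X)-h(-1)\}/2$ and $\nu_0=-h(-1)/2$. With $z=\log_\rho X$ and $z'=\log_\rho X'\in[-1,1]$, the left side of \eqref{eq:conj} says that $z'=g(z+e)$. This is equivalent to $h(z')=2h(z)+2e$, which is the right side with $\nu_0$ in place of $\nu$. Apply this equivalence to the sequence \eqref{eq:nu}. Since $Y(X_0)=0$, induction gives
\begin{equation}\label{eq:orbit}
\sum_{i=1}^ke_i2^{k-i}-(2^k-1)\nu_0=Y(X_k)\in[0,1).
\end{equation}
Dividing by $2^k$ and letting $k\to\infty$ shows that $\nu_0=\nu$.
\end{proof}

\begin{proof}[Proof of Result \ref{r:nu}]
Equation \eqref{eq:orbit} gives \eqref{eq:ceil}. For $k=1$ it gives $\lceil\nu\rceil=m+1$, with $\nu=m+1$ exactly when $X_1=q$, that is, when $q^m(1+q)=1$.

On $[-1,1]$ we have $g^{-1}(z)=\lambda^{-1}\ln(1+e^{\lambda z})$, where $\lambda=\ln\rho$. This is strictly decreasing in $\lambda$, and $g^{-1}(z+2)=g^{-1}(z)+1$. Let $\tilde g,\tilde h,\tilde\nu$ correspond to a prevalence $\tilde p<p$. Then $\tilde g<g$ everywhere, and so $\tilde h\le h$. Therefore
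\[
2\tilde h(-1)=\tilde h(\tilde g(-1))\le h(\tilde g(-1))<h(g(-1))=2h(-1),
\]
which means that $\tilde\nu>\nu$.
\end{proof}

\section{Proof of Result \ref{r:G}}

We embed the finite trees in tilings of a half-line, of Whitney type. Trees will be compared through their numbers of nodes per level, a device used for geometric weights by \citet{Go2001}.

Fix $t>0$. A \emph{$t$-family} is a set $Z$ of dyadic intervals that contains every $J$ with $\tau(J)>t$ and no $J$ with $\tau(J)<t$. Since $\nu>1$, the index increases strictly, and without bound, along the ancestors of any interval. So $Z$ is closed under taking parents. A \emph{leaf} of $Z$ is an interval outside $Z$ whose parent is in $Z$. Every dyadic interval outside $Z$ is contained in a leaf.

At level $j$, the members of $Z$ are the intervals with $a\ge d_j$, for an integer $d_j$ such that
\begin{equation}\label{eq:y}
y_j:=d_j+\nu-t2^j\in[0,1].
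\end{equation}
Conversely, every integer sequence $(d_j)_{j\in\mathbb Z}$ satisfying \eqref{eq:y} defines a $t$-family. The leaves of level $j$ are the intervals with $2d_{j-1}\le a<d_j$, and their number is
\begin{equation}\label{eq:L}
L_j=d_j-2d_{j-1}=y_j-2y_{j-1}+\nu,\qquad\text{so that}\quad 1\le m-1\le L_j\le m+2 .
\end{equation}
The leaves thus tile $(-\infty,t)$, with levels nondecreasing from left to right. Number them by consecutive integers so that leaf 1 starts at 0, and let $\ell_i$ be the level of leaf $i$. We call $(\ell_i)_{i\ge1}$ the \emph{level sequence} of $Z$.

\begin{lemma}\label{l:key}
Let $\ell$ be the level sequence of a $t$-family. Let $(\ell'_i)_{i\ge1}$ be integers such that $\ell'_i-\ell_i$ is bounded and $\sum_{i\ge1}2^{-\ell'_i}=t$. Then $\sum_{i\ge1}w_i(\ell'_i-\ell_i)\ge0$. If equality holds, then $\ell'$ is also the level sequence of a $t$-family.
\end{lemma}

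\begin{proof}
For $i\le0$, put $\ell'_i=\ell_i$ and $w_i=pq^{i-1}$. Define
\[
c_j=\max\{i:\ell_i\le j\},\qquad \delta_j=\sum_i\big(1_{\{\ell'_i\le j\}}-1_{\{\ell_i\le j\}}\big).
\]
By \eqref{eq:L}, the integers $\delta_j$ are bounded. They vanish for all sufficiently negative $j$, and $\sum_j\delta_j2^{-j-1}=\sum_{i\ge1}(2^{-\ell'_i}-2^{-\ell_i})=0$. Hence
\[
u_j=-\sum_{k<j}\delta_k2^{j-1-k}=\sum_{k\ge j}\delta_k2^{j-1-k}
\]
is a bounded integer sequence that vanishes for all sufficiently negative $j$, and $\delta_j=2u_j-u_{j+1}$.

The set $\{i:\ell'_i>j\}$ is obtained from $\{i:i>c_j\}$ by finitely many deletions and insertions, with $\delta_j$ more deletions than insertions. The weights are strictly decreasing and $\sum_{i>c}w_i=q^c$. So this set has weight at least $q^{c_j+\delta_j}$, with equality only if it is $\{i:i>c_j+\delta_j\}$. Summing over $j$,
\begin{equation}\label{eq:layers}
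\sum_{i\ge1}w_i(\ell'_i-\ell_i)\ \ge\ \sum_j\big(q^{c_j+\delta_j}-q^{c_j}\big).
\end{equation}

Let $\xi_j=Y^{-1}(y_j)\in[q,1/q]$ and $T_j=q^{c_j}(1+\xi_j)$. By \eqref{eq:L} and Lemma~\ref{l:conj}, $1+\xi_{j+1}=\xi_jq^{-L_{j+1}}$. Since $c_{j+1}=c_j+L_{j+1}$, this gives
\[
T_{j+1}=q^{c_j}\xi_j=T_j-q^{c_j}.
\]
For $\xi\in[q,1/q]$, the function $k\mapsto q^{-k}+\xi q^k-1-\xi$ is strictly convex. Its values at $k=-1,0,1$ are $p(\xi/q-1)$, $0$ and $p(1/q-\xi)$. Therefore
\begin{equation}\label{eq:convex}
q^{-k}+\xi q^k\ge1+\xi\qquad(k\in\mathbb Z),
\end{equation}
with equality only if $k=0$, or $(k,\xi)=(1,1/q)$, or $(k,\xi)=(-1,q)$. Take $\xi=\xi_j$ and $k=k_j:=u_{j+1}-u_j$, and multiply by $q^{c_j+u_j}$. After subtracting $q^{c_j}=T_j-T_{j+1}$, we obtain
\[
q^{c_j+\delta_j}-q^{c_j}\ \ge\ T_j(q^{u_j}-1)-T_{j+1}(q^{u_{j+1}}-1).
\]
The right side telescopes. Its sum is 0, because $u_j=0$ for very negative $j$, $u$ is bounded, and $T_j\to0$ as $j\to\infty$. With \eqref{eq:layers}, this proves the inequality.

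Suppose that equality holds. Equality in \eqref{eq:layers} shows that $\ell'$ is nondecreasing and takes the value $j$ exactly $L_j+\delta_j-\delta_{j-1}$ times. Equality in \eqref{eq:convex} shows that $y_j-k_j\in[0,1]$ for all $j$. Thus $d'_j=d_j-k_j$ defines a $t$-family, and it has
\[
L_j-k_j+2k_{j-1}=L_j+\delta_j-\delta_{j-1}
\]
leaves of level $j$. It agrees with the original family at all sufficiently negative levels. If its leaves are numbered as before on the far left, their levels are therefore $(\ell'_i)_{i\in\mathbb Z}$. Since $\ell'_i=\ell_i$ for $i\le0$, its leaf 1 starts at 0.
\end{proof}

The \emph{weight} of a tiling by $n$ dyadic intervals, with levels $\ell_1,\dots,\ell_n$ from left to right, is $\sum_{i\le n}w_i\ell_i$. Applying Lemma~\ref{l:key} to sequences with $\ell'_i=\ell_i$ for $i>n$ gives the following.

\begin{lemma}\label{l:finite}
Suppose that leaves $1,\dots,n$ of some $t$-family tile $[0,b)$. Then the tilings of $[0,b)$ by $n$ dyadic intervals that have least weight are exactly those formed by leaves $1,\dots,n$ of a $t$-family, for the same $t$.
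\end{lemma}

\begin{proof}[Proof of Result \ref{r:G}]
By induction from \eqref{eq:F}, $F(n)$ is the least weight of a tiling of $[0,1)$ by $n$ dyadic intervals. The minimizers $x_G(n)$ are the numbers of tiles in $[0,\frac12)$ in such least-weight tilings. A tiling is specified by the $n-1$ intervals that are halved to produce it. The number of its tiles in $[0,\frac12)$ equals the number of halved intervals with left endpoint below $\frac12$.

Among the dyadic subintervals of $[0,1)$, infinitely many have index above 1, and only finitely many have index above any given number greater than 1. So we can choose $n-1$ of largest index; let $t$ be the least of their indices. Any such choice contains $[0,1)$. It extends to a $t$-family by adding all other dyadic intervals of index above $t$, and leaves $1,\dots,n$ of this family tile $[0,1)$. Conversely, a $t$-family with that property has exactly $n-1$ members in $[0,1)$, and they form such a choice. By Lemma~\ref{l:finite}, these choices are exactly the sets of halved intervals of the least-weight tilings.

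Finally, for $k\ge0$ and $2^k<x\le2^{k+1}$, associate with $x$ the interval of level $k$ with left endpoint $2-x2^{-k}$. This is a bijection from $\{2,3,\dots\}$ onto the dyadic subintervals of $[0,1)$. The interval has index $2-2\varphi(x)$, and its left endpoint is below $\frac12$ exactly when $x>\frac34\,2^{k+1}$.
\end{proof}

\section{Proof of Result \ref{r:main}}

\noindent{\it Step 1: a fixed number of groups.}
Let $B_i=[1-2^{1-i},1-2^{-i})$. The blocks $B_1,\dots,B_r$ are the maximal dyadic subintervals of $[0,1-2^{-r})$, and $B_i$ has level $i$. For a partition with partial sums $a_i=n_1+\dots+n_i$, we have
\[
\sum_{i=1}^rq^{a_{i-1}}=rq^n+\sum_{i=1}^ri\,(q^{a_{i-1}}-q^{a_i}).
\]
Hence its cost \eqref{eq:cost} is $rq^n$ plus the least weight of a tiling of $[0,1-2^{-r})$ with $n_i$ tiles in $B_i$ for each $i$.

Associate with the pair $(i,x)$ the interval of level $j=i+\lceil\log_2x\rceil-1$ with left endpoint $1-x2^{-j}$. This is a bijection from the pairs with $i\le r$ onto the dyadic subintervals of $[0,1)$ with left endpoint below $1-2^{-r}$. The pair $(i,1)$ gives the parent $[1-2^{1-i},1)$ of $B_i$, and the pairs $(i,x)$ with $x\ge2$ give the dyadic subintervals of $B_i$. The index is
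\begin{equation}\label{eq:score}
\tau=1-(x-\nu)2^{-j}=1-2\cdot2^{-i}\varphi(x).
\end{equation}
In particular, $\varphi(1)<\varphi(x)$ for $x\ge2$.

Call a choice of $n$ pairs with smallest scores among those with $i\le r$ an \emph{$r$-selection}, and let $n_i$ count its pairs with first coordinate $i$. Such a choice exists, because infinitely many of these indices exceed $1-2^{-r}$ and only finitely many exceed any larger number. We claim:
\begin{quote}
\emph{If $1\le r\le\lceil n/m\rceil$, the partitions of least cost among those with $r$ groups are exactly the vectors $(n_1,\dots,n_r)$ given by $r$-selections.}
\end{quote}
At most $(r-1)m+1\le n$ pairs have score at most $2^{-r}\varphi(1)$: the pair $(r,1)$, and at most $m$ pairs with negative score for each $i<r$. So every $r$-selection contains $(1,1),\dots,(r,1)$. Let $t$ be the least selected index, and extend the selection to a $t$-family as in Appendix B. The family contains the parent of $B_i$ and $n_i-1$ subintervals of $B_i$. Thus its leaves $1,\dots,n$ tile $[0,1-2^{-r})$, with $n_i$ of them in $B_i$.

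Conversely, suppose that leaves $1,\dots,n$ of a $t$-family tile $[0,1-2^{-r})$. The parents of the $r$ blocks contain $1-2^{-r}$ in their interiors, so they lie in no leaf and belong to the family. The family also has $n-r$ members inside the blocks. Together these form an $r$-selection. The claim now follows from Lemma~\ref{l:finite}.

There are $rm$ negative scores with $i\le r$. So the $s$-selections give candidate (i), and for $\theta\ge1$ the $(s+1)$-selections give candidate (ii). It remains to restrict the number of groups.

\medskip
\noindent{\it Step 2: multiples of $m$.}
We show that $(m,\dots,m)$ is an optimal partition of $km$, and that every part of every optimal partition of $km$ is $m$ or $m+1$, the latter only if $\nu=m+1$. This is essentially the theorem of \citet{GV1975}.

By \eqref{eq:score}, a 1-family contains all pairs with $x\le m$ and none with $x>\nu$. So it has $m$ leaves in each block, except that it may have $m+1$ when $\nu=m+1$. Let $\ell$ be the level sequence of the family $\{J:\tau(J)>1\}$, which tiles all blocks with $m$ leaves in the same pattern. Take an optimal partition of $km$, with $r$ groups, and a corresponding tiling of least weight. Continue it by tiling $B_{r+1},B_{r+2},\dots$ in that pattern. The resulting levels satisfy $\ell'_i=\ell_i+r-k$ for $i>km$. By Lemma~\ref{l:key},
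\[
0\le\sum_{i\ge1}w_i(\ell'_i-\ell_i)=C(km)-\Big\{kq^{km}+\sum_{i=1}^{km}w_i\ell_i\Big\}.
\]
The expression in braces is at least the cost of $(m,\dots,m)$, which is at least $C(km)$. Equality therefore holds throughout. So $(m,\dots,m)$ is optimal and $\ell'$ is the level sequence of a 1-family, as required.

\medskip
\noindent{\it Step 3: the number of groups.}
We use the following case of a theorem of \citet{Y1980}. If the weights are nonnegative, $f(i,i)=0$, and $f(i,j)=w_i+\dots+w_j+\min_{i<k\le j}\{f(i,k-1)+f(k,j)\}$ for $i<j$, then $f(i,j)+f(i',j')\le f(i',j)+f(i,j')$ whenever $i\le i'\le j\le j'$. Here $f(a+1,b)=q^aF(b-a)$. So $W(a,b)=q^a\{1+F(b-a)\}$ satisfies
\begin{equation}\label{eq:QI}
W(a,b)+W(a',b')\le W(a',b)+W(a,b')\qquad(a\le a'<b\le b').
\end{equation}
The cost of a partition is $\sum_iW(a_{i-1},a_i)$, and we apply the usual exchange of paths \citep[see][]{AST1994}.

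Let $1\le n\le n'$. Suppose that $0=a_0<\dots<a_r=n$ and $0=b_0<\dots<b_{r'}=n'$ are the partial sums of optimal partitions, with $k=r-r'>0$. Since $a_k\ge b_0$ and $a_r\le b_{r'}$, there is an $i<r'$ with $b_i\le a_{i+k}<a_{i+k+1}\le b_{i+1}$. By \eqref{eq:QI}, the sequences
\[
(b_0,\dots,b_i,a_{i+k+1},\dots,a_r)\quad\text{and}\quad(a_0,\dots,a_{i+k},b_{i+1},\dots,b_{r'})
\]
have total cost at most $C(n)+C(n')$. Both are thus optimal. So $n$ has an optimal partition with $r'$ groups, and $n'$ has one with $r$ groups.

Now take an optimal partition of $n=sm+\theta$ with $r$ groups. If $r>\lceil n/m\rceil$, exchange it with the partition $(m,\dots,m)$ of $m\lceil n/m\rceil$. This gives an optimal partition of that multiple of $m$ with a part smaller than $m$, contrary to Step 2. Hence $r\le\lceil n/m\rceil$ always. If $r<s$, exchange with the partition $(m,\dots,m)$ of $sm$. This gives an optimal partition of $n$ with $s$ groups. It also gives an optimal partition of $sm$ with fewer than $s$ groups, which by Step 2 requires $\nu=m+1$. Together with Step 1, this proves the result. \qed

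\section{Proof of Result \ref{r:turn}}

(a) For fixed $x$, a positive score decreases strictly with $i$, and a negative score increases strictly with $i$. So in either candidate, if $(i,x)$ is chosen and $i<r$, then $(i+1,x)$ is chosen. This gives the monotonicity of the sizes.

In candidate (i), the pairs $(r,2^k+1)$ with large $k$ supply infinitely many positive scores below $2^{-r-1}$. So every chosen score is below $2^{-r-1}$. For $x>m$,
\[
\varphi(x)\ge\frac{x-\nu}{2(x-1)}\ge\frac{m+1-\nu}{2m}\ge\frac{\Delta}{2m}.
\]
Thus $n_i>m$ implies $2^{r-i}<m/\Delta$.

In candidate (ii) we may assume $r\ge2$. At least $m/2$ integers satisfy $\nu/2\le x\le m$, and for them $|\varphi(x)|\le(\nu-x)/x\le1$. Taking $i=r-1$ and $i=r$ gives at least $m$ negative scores of absolute value at most $2^{1-r}$. So every chosen score has absolute value at most $2^{1-r}$. Since $|\varphi(x)|>\Delta/(2m)$ for $x\le m$, the inequality $n_i<m$ implies $2^{r-i}<4m/\Delta$.

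In both cases $n_i\ne m$ implies $r-i<K$. If $n\ge(K+1)m$, then $r\ge K+1$, and so $n_1=m$.

(b) By (a) it is enough to exclude $n_1=m$. Suppose that $n_1=m$ in candidate (i). Then $(1,m+1)$ is not chosen, so every chosen pair satisfies
\[
\frac{x-\nu}{2x}\le\varphi(x)\le2^{i-1}\varphi(m+1)<\frac{2^{i-1}}{m+1}\le\frac14 .
\]
This gives first $x<2\nu$ and then $0<x-\nu<2^{i+1}$. Hence $\theta\le\sum_{i=1}^s2^{i+1}<2^{s+2}\le\lfloor m/2\rfloor$, a contradiction. Suppose that $n_1=m$ in candidate (ii). Then every chosen pair satisfies $|\varphi(x)|\le2^{i-1}|\varphi(m)|$, and so $0<\nu-x\le2^{i-1}$. Hence $m-\theta<2^{s+1}\le m/4$, again a contradiction.

(c) For $n\ge(K+1)m$, part (a) and \eqref{eq:C} give $C(n)=\Lambda(1-q^m)+q^mC(n-m)$, that is, $\varepsilon(n)=q^m\varepsilon(n-m)$. So $q^{-n}\varepsilon(n)$ has period $m$ for $n\ge Km$. By \eqref{eq:HC},
\[
H_1(N)=p\Lambda N+\beta+\Big\{\varepsilon(N)-p\sum_{n\ge N}\varepsilon(n)\Big\},
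\]
and for $N\ge Km$ the expression in braces is $q^N$ times a function of period $m$.

For the last assertion, note that each candidate changes at most $m-1$ groups. These are the last groups, by the argument in (a), except possibly in candidate (i) when $\nu=m+1$. In that case the scores of $(i,m+1)$ are zero, and we may choose them for the last $\theta$ values of $i$. If $n\ge m^2$, both candidates have at least $m$ groups, so both begin with $m$. \qed

\section{Proof of Result \ref{r:alg}}

Each digit $e_k$ takes $O(1)$ steps. By \eqref{eq:ceil}, $k$ digits determine $\nu$, and hence $\Delta$, to within $1/(2^k-1)$. So $O(K)$ steps give an integer $K'\ge K$ with $K'=O(K)$. By Result~\ref{r:turn}(a) and the relation $\varepsilon(n)=q^m\varepsilon(n-m)$, one division reduces the problem to $n<(K'+1)m$.

Consider the tiling of either candidate. Its first tile is the longest, so $\ell_1\le\log_2(2n)$. By \eqref{eq:L}, $\ell_n\le\ell_1+1+n/(m-1)$. Thus all selected intervals have levels $O(K)$. By \eqref{eq:score}, the scores at level $j$ form the sorted list $(x-\nu)2^{-j-1}$, $2^{j-r}<x\le2^j$. The $n$ smallest elements of $M$ sorted lists can be located with $O(M\log(n+1))$ operations \citep{FJ1982}, which is $O(K^2)$ here.

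Comparing scores at levels $j$ and $j+k$ amounts to comparing $(2^k-1)\nu$ with an integer $z$. Whether $(2^k-1)\nu>z$ is decided exactly by \eqref{eq:ceil}. If equality is treated as ``less than,'' ties are broken consistently, as they would be for a slightly smaller $\nu$. So $O(K)$ digits suffice.

The selected initial segments of the lists give the group sizes, and the number $c_j$ of tiles of level at most $j$, in $O(K^2)$ steps. The cost is $rq^n+\sum_{j\ge0}(q^{c_j}-q^n)$, a sum with $O(K)$ nonzero terms. The same selection method applies to Result~\ref{r:G} when $n<2m$. Finally, all groups in Result~\ref{r:main} have size at most $m+\theta<2m$. \qed

\section{Proof of Result \ref{r:mono}}

Primes refer to the prevalence $p'$. Take optimal partitions with $r$ and $r'$ groups, and corresponding tilings of least weight with levels $\ell_i$ and $\ell'_i$. By Appendix C, these levels are nondecreasing for $1\le i\le n$. Put $\ell_{n+1}=r$ and $\ell'_{n+1}=r'$. Let $v_i=w_i$ for $i\le n$ and $v_{n+1}=q^n$. The ratio $v'_i/v_i$ is strictly increasing on $1\le i\le n+1$.

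\medskip
\noindent{\it The number of groups.}
We use the coin representation of \citet{LH1990}. A coin $(i,j)$, with $1\le i\le n+1$ and $j\ge1$, has owner $i$, level $j$, width $2^{-j}$ and price $v_i$. The set $A=\{(i,j):j\le\ell_i\}$ has total width $n$ and total price $C(n)$.

No finite set of coins of width $n$ is cheaper. Indeed, if $i$ owns $k_i$ coins of such a set, then $n\le\sum_i(1-2^{-k_i})$. So the $k_i$ satisfy Kraft's inequality, and the price is at least the Huffman cost of $v$. That cost is at least $C(n)$: the first $n$ Huffman lengths are nondecreasing, so they are the levels of a dyadic tiling of $[0,1-2^{-k})$, where $k$ is the last length. The same statements hold for $A'$ with the prices $v'$.

Suppose that $r'>r$. The sets $A\setminus A'$ and $A'\setminus A$ have equal widths. The second contains $(n+1,r+1)$, and the first contains no coin of owner $n+1$. We find nonempty sets $M\subseteq A\setminus A'$ and $M'\subseteq A'\setminus A$ of equal width such that every owner in $M$ is smaller than every owner in $M'$. We use the fact that coins of level at least $j$, with total width at least $2^{-j}$, include a subset of width exactly $2^{-j}$ (take the widest first).
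\begin{itemize}
\item If the coins of $A\setminus A'$ of level above $r$ have total width at least $2^{-r-1}$, let $M$ be a subset of them of exactly that width, and let $M'=\{(n+1,r+1)\}$.
\item Otherwise $A\setminus A'$ has a coin of level at most $r$. Let $M=\{(i,j)\}$ consist of one with the largest such level. The coins of level above $j$ have total width less than $2^{-r-1}$ in $A\setminus A'$, and at least $2^{-r-1}$ in $A'\setminus A$. The difference of these two widths is a multiple of $2^{-j}$, so it is at least $2^{-j}$. Choose $M'\subseteq A'\setminus A$ of width $2^{-j}$ with all levels above $j$. Each owner $i'$ in $M'$ has $\ell'_{i'}>j>\ell'_i$, and so $i'>i$.
\end{itemize}
Exchanging $M$ and $M'$ cannot make $A$ or $A'$ cheaper. Thus $v(M')\ge v(M)$ and $v'(M)\ge v'(M')$. But the order of the owners gives $v'(M')/v(M')>v'(M)/v(M)$, a contradiction. Hence $r'\le r$.

\medskip
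\noindent{\it The group sizes.}
By Appendix C, the two partitions come from an $r$-selection $Z$ for $\nu$ and an $r'$-selection $Z'$ for $\nu'$. By Result~\ref{r:nu}, $\nu'>\nu$. In each selection, the first group size is the number of intervals with left endpoint below $\frac12$. Suppose that $n_1>n'_1$. Since both selections have $n$ members, there are $J\in Z\setminus Z'$ with left endpoint below $\frac12$ and $J'\in Z'\setminus Z$ with left endpoint at least $\frac12$. Because $1\le r'\le r$, both intervals were eligible for both selections. So $\tau(J)\ge\tau(J')$, which forces $|J|>|J'|$. Then
\[
\tau'(J)-\tau'(J')=\tau(J)-\tau(J')+(\nu'-\nu)(|J|-|J'|)>0,
\]
contradicting the choice of $Z'$. The same argument, applied to the choices of $n-1$ intervals in Appendix B, proves the statement for $x_G(n)$. \qed

\end{document}
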